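# The Attention Mask Reveals the Router: Polynomial-Time Learning of Hidden Routing in One Wide Block

Claude

*Autonomous unpublished manuscript*

## Abstract

The decisions of a router are latent, and the existing theory of column-routed attention supplies them to the learner. We show that they can instead be learned when the router also decides which tokens attend to each other. We study one routed block of width $D$, observed through random input sequences and its output vector at every position.

Our main example is a top-1 softmax attention layer with an arbitrary affine router over $C$ columns. It has bounded high-rank value maps, contractive nonlinear experts, and arbitrary attention scores that leave some weight on earlier tokens. The tokens are bounded, arbitrarily dependent signals plus Gaussian noise. Once the width and context length exceed a polynomial in $C/\varepsilon$, we learn the router to error $\varepsilon$ in time $\mathrm{poly}(D)$, even if all columns have identical weights. If the mask is deleted and the weights are kept, predicting which expert acts on a token is as hard as continuous learning with errors.

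The algorithm rests on a theorem for arbitrary top-1 routers and column networks of any depth. If the tokens are conditionally subgaussian, and each output correlates strongly with some earlier token of its column through unknown linear maps, then the mask can be decoded in polynomial time. Under stronger conditions, the general results extend to any constant number of active columns.

## 1 Introduction

**Hidden routing.** A conditionally computed network sends each token through a few modules chosen by a router (Jacobs et al., 1991; Shazeer et al., 2017). Training data do not record these choices. Fitting the modules requires the router, and fitting the router requires the modules. Known guarantees break this circle by assuming that the experts are distinguishable or that the inputs form clusters (Makkuva et al., 2019; Kawata et al., 2025; Candocia et al., 2026).

**Routing the attention mask.** Chu, Pai, and Ma (2026) ask how conditional computation in attention should interact with the mixture-of-experts (MoE) operator. In their architecture, Nestor, one decision selects both the weights that a token uses and the tokens that it can read. Their theory gives the routing labels to the learner, and finds a gain in sample efficiency of at most a factor $C$. This leaves open whether the router can be learned at all, and *whether tying it to the attention mask makes learning easier or harder*.

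**Our contributions.** We show that the tie can turn an intractable learning problem into a tractable one. Outputs carry traces of the tokens in their own column, and these traces can replace the labels. All results concern one block whose output vectors are observed.

- **Decoding the mask** (Section 3). For any top-1 router and any column networks, we learn in polynomial time to split a sequence into its columns. The tokens must be conditionally subgaussian, and the columns must *listen*, a correlation condition defined in Section 2. The algorithm never fits the columns.
- **Learning the router** (Sections 3 and 4). For bounded signals plus Gaussian noise, we learn every affine top-1 router of a listening block. We need only $\mathrm{poly}(C/\varepsilon)$ positions per sequence, and assume no margin, load balance, or separation between columns. We prove that wide softmax layers listen when they have bounded high-rank values, contractive experts, and some attention to earlier tokens.
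- **A separation from the MoE** (Section 4). We give two layers with the same weights and the same Gaussian inputs, which differ only in the mask. With the mask, the choice of expert can be learned in polynomial time. Without it, this is impossible under a standard lattice assumption.

Related work is discussed in Appendix A.

## 2 A Routed Block with a Hidden Router

**Routes and mates.** A router assigns to a token $z\in\mathbb R^D$ a *route* $R(z)$, which is a set of $K$ of the $C$ columns. It is *affine* if it selects the $K$ largest of $C$ affine scores, with a fixed order for ties. The *mates* of position $j$ are the earlier positions that share a column with it:

$$M_j=\{i<j: R(z_i)\cap R(z_j)\neq\emptyset\}.$$

Throughout, $a\ge 10$ is an arbitrary constant and $D$ is large in terms of $a$.

**Model 1.** An example $(z_j,y_j)_{j\le S}$ is generated as follows.

1. The tokens are drawn from a joint distribution. Almost surely, the conditional law of each token given all the others satisfies $\mathbb E\exp(\langle u,z_i\rangle^2/a)\le2$ for all unit vectors $u$.
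2. The outputs are $y_j=\Phi_j\big(z_j,(i,z_i)_{i\in M_j},\omega\big)\in\mathbb R^D$, where the maps $\Phi_j$ are arbitrary and the noise $\omega$ is independent of the tokens.

The learner sees independent examples. It knows neither $R$ nor the maps $\Phi_j$.

For $K=1$, this includes a Nestor block of any depth, with any networks as columns. For $K\ge2$, it includes one routed attention layer followed by any token-wise computation.

We call the tokens *smoothed* if $z_i=s_i+g_i$ with $\|s_i\|\le\sigma$ for a constant $\sigma$. The signals $s_i$ may depend on each other arbitrarily. The $g_i$ are independent standard Gaussian vectors, independent of the signals. Smoothed tokens satisfy Model 1 whenever $a\ge16(\sigma^2+1)$.

**Listening.** A column that ignores its context makes no use of the mask, so some condition on the columns is necessary. Ours asks that a linear probe could detect the tokens that were read. The learner is not given the probe.

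**Definition 1.** Fix at most $D^a$ matrices $B_l$ with $\|B_l\|_{\rm op}\le1$, called *probes*. Position $j$ *hears* position $i$ if $y_j\ne0$ and, for some $l$,

$$|\langle y_j,B_lz_i\rangle|\ge D^{1/a}\|y_j\|.$$

Let $n\le\min(S,D^a)$. The block *listens with failure $\delta$* on the first $n$ positions if some set of probes has the following property.

- For $K=1$: the expected number of positions $j\le n$ that have a mate but hear none of their mates is at most $\delta$.
- For $K\ge2$: the expected number of pairs with $j\le n$ and $i\in M_j$ such that $j$ does not hear $i$ is at most $\delta$.

The normalized correlation is $O(1)$ for an unread token and about $\sqrt D$ for a copied Gaussian token. For $K=1$, one heard mate suffices, so hard attention and attention sinks are allowed.

## 3 Learning the Router in Polynomial Time

We state the general results informally here. Formal statements and all proofs are in Appendix B.

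**Theorem 1** (Informal version of Theorems B.1–B.3)**.** *In Model 1, let $K=1$, and let the block listen with failure $\delta$ on the first $n$ positions. Each of the following takes time $\mathrm{poly}(D)$.*

*(a) We learn a decoder that splits the first $n$ tokens of a new example into their columns, with failure probability $2\delta+1/\mathrm{poly}(D)$.*

*(b) Suppose that the router is affine, the tokens are smoothed, $n\ge\mathrm{poly}(C/\varepsilon)$, and $\delta\le1/\mathrm{poly}(C/\varepsilon)$. Then we learn the router to error $\varepsilon$, up to renaming the columns.*

*(c) Suppose that the tokens are i.i.d., each column has probability at least $\rho$, and the column centroids are $\Delta$ apart. If $n\ge\mathrm{poly}(1/(\rho\Delta))\log D$ and $\delta$ is a small enough inverse polynomial in $D$, then we label polynomially many tokens exactly, up to one renaming.*

**The probes can be found without labels.** For part (a), we search for a probe under which as many positions as possible hear an earlier one. This search is nonconvex, so we relax it to a semidefinite program. The key fact is that *every* feasible point of the relaxation is nearly silent on tokens outside the column. The objective can therefore be improved appreciably only by finding true mates.

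**Short sequences suffice.** Part (a) gives a separate partition of each sequence, with no correspondence between the parts of different sequences. One sequence may also have far fewer tokens than the router has parameters. For part (b), we pool a statistic that does not depend on the names of the parts. It yields a subspace of dimension $\mathrm{poly}(C/\varepsilon)$ that nearly determines the route. Within that subspace, one sequence is enough.

**Given labels cost only polynomial time.** Under the conditions of part (c), every router class that is PAC learnable from labeled tokens in polynomial time is also learnable with hidden labels, to any inverse polynomial error. The learned router can then label polynomially many sequences of polynomial length. Any efficient method that assumes given column labels can be run on them.

**Several active columns.** For $K\ge2$, the decoder returns all pairs of mates. Suppose that any two routes are told apart by a noticeable fraction of tokens, in the sense of Lemma B.4. Then the pairs determine a partition by route. Parts (b) and (c) follow with routes in place of columns, and there are polynomially many routes for constant $K$.

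## 4 The Mask Separates Column Routing from the MoE

**Wide softmax layers listen.** Let $K=1$, write $c=R(z_j)$, and consider the layer

$$x_j=z_j+\sum_{i\in M_j\cup\{j\}}\alpha_{ji}V_cz_i,\qquad y_j=x_j+\sum_e\lambda_{je}\,\mathrm{MLP}_{c,e}(x_j).\tag{1}$$

The weights $\alpha_{ji}$ are the softmax of arbitrary scores, each a function of the two tokens and their positions. Each column has at most $D$ experts. The gates $\lambda_{je}$ form any probability vector computed from $c$ and $x_j$.

We say that $\hat R$ has *error $\varepsilon$* if, after renaming its labels, $\Pr[\hat R(s+g)\ne R(s+g)]\le\varepsilon$ for every $\|s\|\le\sigma$, where $g\sim\mathcal N(0,I)$.

**Theorem 2.** *Let the tokens be smoothed and the router in (1) be affine. Assume that:*

1. *$\|V_c\|_{\rm op}\le1$ and $\|V_c\|_F^2\ge D^{0.9}$ for all $c$;*
2. *every expert is $\frac12$-Lipschitz and vanishes at $0$;*
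3. *every position with mates gives them total attention at least $D^{-1/100}$.*

*There is a polynomial $P$, depending only on $\sigma$, such that if $D,S\ge P(C/\varepsilon)$, then an algorithm running in time $\mathrm{poly}(D)$ learns the router to error $\varepsilon$ with probability $0.9$.*

Nothing here requires the columns to differ. Proposition B.5 gives a more general criterion for hearing, which allows several heads, linear attention, output noise, and experts that are not contractive.

**Without the mask, the same weights are hard to learn.** We use the hardness of continuous learning with errors (CLWE).

**Assumption (CLWE).** Let $u$ be a hidden uniformly random unit vector in $\mathbb R^d$. For every constant $k\ge1$, no randomized $\mathrm{poly}(d)$-time algorithm distinguishes, with constant advantage, independent samples

$$(x,b),\qquad b=\sqrt d\,\langle u,x\rangle+d^{-k}e \bmod 1,\qquad x\sim\mathcal N(0,I_d),\quad e\sim\mathcal N(0,1),$$

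from samples in which $b$ is uniform on $[0,1)$ and independent of $x$.

Bruna et al. (2021) show that a violation would give a polynomial-time quantum algorithm for approximating worst-case lattice problems within polynomial factors.

Take i.i.d. standard Gaussian tokens, and let $x$ be the first $d$ coordinates of $z$. Let $R(z)$ be the integer in $[-d,d]$ nearest to $2\sqrt d\langle u,x\rangle-\frac12$. This is an affine router with $C=2d+1$. In (1), use zero scores, $V_c=I$, and one expert per column, equal to $(-1)^c/2$ times the identity. Call this the *masked layer*. The *unmasked layer* is identical, except that position $j$ attends to all $i\le j$.

**Theorem 3.** *There are $D,S=\mathrm{poly}(d)$ for which the following holds. Consider the task of finding, with probability $0.8$, an efficiently computable function that predicts $(-1)^{R(z)}$ on a new token with accuracy $0.9$.*

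*(a) From examples of the masked layer, the task can be solved in polynomial time for every $u$.*

*(b) From examples of the unmasked layer, no polynomial-time algorithm solves it for every $u$, under the CLWE assumption.*

In both cases, the sign of the first token can be read from $y_1$. The two learners thus have labeled data for the same target, and only the mask distinguishes them.

## 5 Conclusion

A router that selects only weights can be hidden from every efficient learner. We showed that, in a wide block whose columns listen, a router that also selects the context exposes its decisions. For affine routers and smoothed tokens, this is enough to learn the router in polynomial time. The coupling in nested sparsity can therefore have a superpolynomial computational benefit.

Our results have several limitations. They concern one block and require its output vectors, which are more informative than sampled next tokens. They recover the router, and leave the columns to a supervised method. The exponents are large, and the algorithm is not gradient descent on the usual training loss. Extending the results to the final output of a network with many blocks, or to narrow outputs, remains open.

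# Appendix

## A Related Work

**Learning mixtures of experts.** Makkuva et al. (2019) recover non-degenerate experts from moments and then fit the gate. Kawata et al. (2025) and Candocia et al. (2026) analyze gradient methods on clustered inputs. In Theorem 2, the inputs may be a single Gaussian and all experts may coincide. To our knowledge, it is the first polynomial-time guarantee for learning an arbitrary affine router of an attention layer from random examples without labels. Aquino-Michaels (2026) studies the practical difficulty of training attention gates.

**Learning attention.** Chen and Li (2024) learn a non-degenerate multi-head layer without routing, in time exponential in a power of the number of heads. They certify attention patterns by regression against an estimate of the summed value maps. This is the closest precursor of our decoder, which needs neither such an estimate nor a parametric form for the columns. Bhattamishra et al. (2026) and Kim and Kim (2026) recover attention from chosen queries, which our learner cannot make.

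**Techniques.** Sum-of-squares relaxations for finding heavy-tailed directions were used by Barak et al. (2014). We rely on the certificate of Diakonikolas et al. (2025). Reducing dimension by principal components follows Vempala and Wang (2004) and Vempala (2010). Kong et al. (2020) use it to cluster batches that share a latent label, and Theorem B.3 is an application of that standard idea. The reduction in Theorem 3(b) follows Song et al. (2021).

## B Theoretical Analysis

We work with real arithmetic and ignore the exponentially small errors of solving convex programs. Write $(t)_+=\max(t,0)$.

### B.1 Formal Statements

**Theorem B.1.** *In Model 1, suppose that the block listens with failure $\delta$ on the first $n\le D^a$ positions. An algorithm running in time $D^{O_a(1)}$ outputs, with probability $0.99$, a decoder with the following property. Given a new example, it computes a graph on $[n]$ in polynomial time. With probability at least $1-2\delta-D^{-a}$:*

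*(a) if $K=1$, the connected components are exactly the nonempty columns;*

*(b) if $K\ge2$, the edges are exactly the pairs of mates.*

The next two theorems start from partitions with unnamed parts. An affine top-$K$ router is an affine top-1 router over $N=\binom CK$ routes, with the score of a route equal to the sum of its column scores. We therefore state them for $N$ classes.

**Theorem B.2.** *Let the tokens be smoothed, and let $R(z)=\arg\max_{c\in[N]}(\langle r_c,z\rangle+b_c)$. Suppose that we receive independent sequences of length $n$, each with a partition that equals the partition by $R$ with probability at least $1-\delta$. There is a polynomial $P$, depending only on $\sigma$, such that if $n\ge P(N/\varepsilon)$ and $\delta\le1/P(N/\varepsilon)$, then $R$ can be learned to error $\varepsilon$, with probability $0.95$, in time $\mathrm{poly}(D,n)$.*

**Theorem B.3.** *Let the tokens in Model 1 be i.i.d., and let $R$ be any router. Suppose that each route that occurs has probability at least $\rho$, and that the centroids $\mathbb E[z\mid R(z)=c]$ are pairwise at distance at least $\Delta\in(0,1]$. Let $\mathrm{poly}_a(1/(\rho\Delta))\log D\le n\le D^a$. From sequences of length $n$ with exact partitions, we can label all tokens of $D^a$ sequences correctly, up to one renaming, with probability $0.98$ in time $D^{O_a(1)}$.*

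The hypotheses of Theorem B.1 remain true when $a$ is increased. If $\delta$ is a small enough inverse polynomial, all partitions used in Theorem B.3 can thus be made exact with probability $0.99$.

**Lemma B.4.** *Let $K\ge2$ and let $n$ be even. Suppose that for all distinct routes $T,T'$ in the range of $R$, and conditionally on the earlier tokens, each token has a route meeting exactly one of $T,T'$ with probability at least $\rho$. Then, except with probability $N^2e^{-\rho n/2}$, two positions in the second half of $[n]$ have the same route if and only if they have the same mates in the first half.*

*Proof.* Equal routes give equal mates. A fixed pair of distinct routes is told apart by no token of the first half with probability at most $(1-\rho)^{n/2}$. Take a union bound. ∎

To verify listening, let $\beta=D^{1/100}$ and consider blocks of the form

$$y_j=\sum_e\lambda_{je}\Psi_e(z_j,o_j)+\xi_j,\qquad o_j=\sum_{i\le j}v_{ji},\qquad v_{ji}=\sum_h\alpha^h_{ji}V_hz_i,\tag{2}$$

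where $\alpha^h_{ji}=k_h(j,i,z_j,z_i)/Z^h_j$. The kernels $k_h$ include the mask. The normalizers $Z^h_j$ and gates $\lambda_{je}$ are arbitrary, and the noise $\xi_j$ is independent of the tokens.

**Proposition B.5.** *In Model 1 and (2), suppose that there are at most $D^a$ heads and experts, and that $z_j$ determines at most $\beta$ heads outside which $k_h$ vanishes. Let $\|V_h\|_{\rm op}\le\beta$, and let each $\Psi_e$ be $\beta$-Lipschitz in its second argument. Use the probes $V_h/\beta$. With probability at least $1-e^{-\beta}$, position $j$ hears position $i$ for every pair $i<j\le\min(S,D^a)$ such that:*

*(i) $\sum_e|\lambda_{je}|\le\beta$ and $\sum_h|\alpha^h_{ji}|\le\beta$;*

*(ii) $o_j$, $v_{ji}$, $\xi_j$, and all $\Psi_e(z_j,0)$ with $\lambda_{je}\ne0$ have norm at most $\beta\sqrt D$;*

*(iii) $\big|\sum_e\lambda_{je}\langle\Psi_e(z_j,o_j)-\Psi_e(z_j,o_j-v_{ji}),\,v_{ji}\rangle\big|\ge D^{2/3}$.*

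**Interpretation of condition (iii).** A residual connection counts as one of the maps $\Psi_e$ and contributes $\|v_{ji}\|^2$. The condition asks that this be large, and that the experts not cancel it almost exactly.

### B.2 Proof of Theorem B.1

We use the following theorem. It is usually stated for centered distributions. The form below follows by multiplying $z$ by an independent random sign.

**Theorem** (Diakonikolas et al., 2025)**.** *There is an absolute constant $\kappa$ with the following property. If $\mathbb E\exp(\langle u,z\rangle^2/a)\le2$ for all unit $u$, then for every even $p$,*

$$(\kappa ap)^{p/2}\|v\|^p-\mathbb E\langle v,z\rangle^p$$

*is a sum of squares of polynomials in $v$.*

*The relaxation.* Let $\eta=D^{-5a}$. Choose an even constant $p=p(a)$ with $D^{a-p/a}(\kappa ap)^{p/2}\le\eta$ for large $D$. Consider polynomials of degree at most $p$ in the entries of two $D\times D$ matrices $B,B'$. Let $\mathcal K$ be the set of linear functionals $\tilde{\mathbb E}$ on these polynomials such that

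$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}q^2\ge0,\qquad\tilde{\mathbb E}\big[q\cdot(BB^\top+B'B'^\top-I)\big]=0$$

whenever the degrees permit. This is a semidefinite feasible set of size $D^{O(p)}$. The diagonal constraints and Cauchy–Schwarz show that $\tilde{\mathbb E}$ maps every monomial into $[-1,1]$.

Put $\hat y=y/\|y\|$, with $\hat0=0$. Each $\tilde{\mathbb E}\in\mathcal K$ defines a nonnegative detector

$$f(y,z)=D^{a-p/a}\,\tilde{\mathbb E}\langle\hat y,Bz\rangle^p.$$

*Every detector is nearly silent outside the mask.* For a unit vector $\hat y$, let $q=\|B^\top\hat y\|^2$ and $q'=\|B'^\top\hat y\|^2$. Both are sums of squares, and the constraints give $q+q'=1$. Hence

$$1-\tilde{\mathbb E}q^{p/2}=\tilde{\mathbb E}\big[q'(1+q+\dots+q^{p/2-1})\big]\ge0.$$

Fix $i<j$. Let $y_j^{(i)}$ be the value of $\Phi_j$ with position $i$ removed from the mates. It depends only on $\omega$ and the tokens other than $z_i$, and it equals $y_j$ when $i\notin M_j$.

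Condition on $\omega$ and those tokens. Apply the cited theorem to the conditional law of $z_i$, substitute $v=B^\top\hat y_j^{(i)}$, and apply $\tilde{\mathbb E}$. For every detector, this gives

$$\mathbb E\big[f(y_j,z_i)\mathbf 1\{i\notin M_j\}\big]\le\mathbb E f(y_j^{(i)},z_i)\le\eta.\tag{3}$$

*Training.* For $j\le n$ and $I\subseteq[j-1]$, define

$$L_{j,I}(f)=\mathbb E\Big(1-\sum_{i\in I}f(y_j,z_i)\Big)_+.$$

We use $I=[j-1]$ when $K=1$, and all singletons when $K\ge2$. For each of these at most $n^2$ choices, minimize the empirical loss over $\mathcal K$. This is a semidefinite program.

The loss is a 1-Lipschitz function of an inner product between the moment vector of $\tilde{\mathbb E}$ and a feature vector. The first has norm $D^{O_a(1)}$, and the second has second moment $D^{O_a(1)}$. By symmetrization and contraction, the expected uniform deviation on $T$ examples is $D^{O_a(1)}/\sqrt T$. With polynomially many examples, all minimizers $\hat f$ therefore have excess loss at most $\eta$, with probability $0.99$.

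*The trained detector finds mates.* Let $A$ be the event that $I$ contains a mate of $j$. Let $\delta_{j,I}$ be the probability that $A$ holds but $j$ hears no mate in $I$. These numbers sum to at most $\delta$.

The uniform distribution on the true probes, with $B'=(I-BB^\top)^{1/2}$, gives an element of $\mathcal K$. Its detector is at least 1 on every heard pair. Thus

$$L_{j,I}(\hat f)\le\Pr[A^c]+\delta_{j,I}+\eta.$$

By (3), the event $A^c$ alone contributes at least $\Pr[A^c]-n\eta$ to this loss. Subtracting,

$$\mathbb E\Big[\Big(1-\sum_{i\in I}\hat f(y_j,z_i)\Big)_+\mathbf 1_A\Big]\le\delta_{j,I}+(n+1)\eta.\tag{4}$$

*Decoding.* Join $j$ to $i\in I$ when $\hat f(y_j,z_i)\ge1/(2n)$. By (3), a given pair receives a false edge with probability at most $2n\eta$. If $j$ has no edge to $I$, its loss is at least $\frac12$. By (4), this happens together with $A$ with probability at most $2\delta_{j,I}+2(n+1)\eta$.

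The total failure probability is $2\delta+O(n^3\eta)\le2\delta+D^{-a}$. Outside these failures, part (b) is immediate. For part (a), all edges stay within columns, and every position except the first in its column is joined to an earlier mate. By induction on the position, each column is connected. ∎

### B.3 Proof of Theorem B.2

Constants may depend on $\sigma$. Let $\gamma$ be a small constant times $(\varepsilon/N)^2$, and define $\tau$ by $13N^{5/2}\sqrt\tau=\gamma^6$. We take $n$ and $1/\delta$ to be at least a large polynomial in $1/\tau$. Write $\mathbf s$ for the sequence of signals.

*Step 1, the subspace.* Define

$$u_c=\frac1n\sum_i\mathbf 1\{R(z_i)=c\}z_i,\qquad\bar u_c=\mathbb E[u_c\mid\mathbf s],$$

$$\Sigma=\mathbb E\Big[\frac1n\sum_is_is_i^\top+\sum_c\bar u_c\bar u_c^\top\Big].$$

Since $\|\bar u_c\|\le\sigma+1$, we have $\operatorname{tr}\Sigma=O(N)$. We estimate $\Sigma$ by averaging

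$$\frac1n\sum_iz_iz_i^\top-I+\sum_cu_cu_c^\top$$

over sequences, using the observed parts in the last sum. This sum does not depend on their names.

Fix a unit vector $v$. With true partitions, the bias in direction $v$ is $\mathbb E\sum_c\operatorname{Var}(\langle v,u_c\rangle\mid\mathbf s)=O(1/n)$, because the tokens are independent given $\mathbf s$. For any partition, the last sum contributes at most $\frac1n\sum_i\langle v,z_i\rangle^2$, which has second moment $O(1)$. Wrong partitions thus add a bias of $O(\sqrt\delta)$.

The sampling error in Frobenius norm on $T$ sequences is $\mathrm{poly}(D)/\sqrt T$. With probability $0.99$, we therefore obtain $\|\hat\Sigma-\Sigma\|_{\rm op}\le\tau$ in polynomial time.

Let $F$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue above $2\tau$, and let $\Pi$ project onto $F$. Then

$$\dim F=O(N/\tau),\qquad v^\top\Sigma v\le3\tau\quad\text{for all unit }v\perp F.\tag{5}$$

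*Step 2, the router nearly ignores $F^\perp$.* Let $z=s+g$ be the token at a uniformly random position of a new sequence. Fix a unit vector $v\perp F$. For every $J\subseteq[N]$, by (5) and Cauchy–Schwarz,

$$\mathbb E\big[\mathbf 1\{R(z)\in J\}\langle v,g\rangle\big]\le\mathbb E\sum_c|\langle v,\bar u_c\rangle|+\mathbb E|\langle v,s\rangle|\le4\sqrt{N\tau}.\tag{6}$$

Take $J=\{c:\langle r_c,v\rangle\ge\theta\}$ for a threshold $\theta$. On a line parallel to $v$, the largest score is a convex function, so the slope of the winning score is nondecreasing. Given everything except $\langle v,g\rangle$, the event $R(z)\in J$ is therefore $\{\langle v,g\rangle\ge t\}$ for some $t\in[-\infty,\infty]$, up to a null set.

The left side of (6) then equals $\mathbb E\varphi(t)$, where $\varphi$ is the standard Gaussian density. Resampling $\langle v,g\rangle$ changes the event with conditional probability at most $2\Pr[\mathcal N(0,1)\ge|t|]\le3\varphi(t)$.

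Two scores with equal slope keep their order along the line. So if the winner changes, one of at most $N$ such events changes. Resampling $\langle v,g\rangle$ thus changes $R(z)$ with probability at most $12N^{3/2}\sqrt\tau$. This bound does not depend on the scale or conditioning of the router.

Let $v_1,\dots,v_k$, with $k\le N$, be an orthonormal basis for the span of the vectors $(I-\Pi)r_c$. The route depends only on $\Pi z$ and the coordinates $\langle v_l,z\rangle$. Resampling their Gaussian parts one at a time changes it with probability at most $12N^{5/2}\sqrt\tau$.

Given the original token and signal, the resampled coordinates have law $\mathcal N((\langle v_l,s\rangle)_l,I_k)$. By (5), its expected total variation distance from $\mathcal N(0,I_k)$ is at most $\sqrt{N\tau}$. For an independent standard Gaussian $\zeta$ in the span of the $v_l$, we conclude that

$$\Pr[R(z)\ne R(\Pi z+\zeta)]\le13N^{5/2}\sqrt\tau=\gamma^6.\tag{7}$$

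Fix a value of $\zeta$ for which (7) holds, and put $R'(z)=R(\Pi z+\zeta)$. This is an affine router on $F$, used only in the analysis.

*Step 3, fitting one sequence.* Draw one new sequence. Its partition is true except with probability $\delta$, and we analyze the procedure on the true partition. For each pair of classes $c,c'$ that appear, minimize the average over the sequence of

$$\ell(w,\theta;z)=\mathbf 1\{R(z)\in\{c,c'\}\}\Big(1-\chi(z)\frac{\langle w,z\rangle+\theta}{\gamma}\Big)_+$$

over $w\in F$ with $\|w\|\le1$ and $|\theta|\le1/\gamma$. Here $\chi=1$ on $c$ and $\chi=-1$ on $c'$. Let $\hat R(z)$ be the class that wins all of its comparisons, and an arbitrary class if there is none.

We first exhibit a feasible point with expected loss $O(\gamma)$. Take the affine function by which $R'$ compares $c$ and $c'$. Scale it so that $\|w\|=1$, and clip its offset to $[-1/\gamma,1/\gamma]$. The loss vanishes outside three events:

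- $|\langle w,z\rangle+\theta|<\gamma$, which has probability $O(\gamma)$ and loss at most 2;
- $R(z)\ne R'(z)$, which has probability at most $\gamma^6$;
- $|\langle w,z\rangle|>1/(2\gamma)$, which has probability $O(\gamma^6)$.

The loss has $L^2$ norm $O(\gamma^{-2})$, so each event contributes $O(\gamma)$. If the comparison is constant, take $w=0$ and $\theta=\pm1/\gamma$. Then only the second event contributes.

Given $\mathbf s$, the tokens are independent. Let $\mu_{\mathbf s}=\frac1n\sum_i\mathcal N(s_i,I)$. By symmetrization and contraction, the expected uniform deviation between the empirical loss and the loss under $\mu_{\mathbf s}$ is

$$O\Big(\frac{\sqrt{\dim F}+1/\gamma}{\gamma\sqrt n}\Big)=O(\gamma).$$

Each fitted comparison therefore has expected loss $O(\gamma)$ under $\mu_{\mathbf s}$.

A class of mass $m$ under $\mu_{\mathbf s}$ is absent with probability at most $e^{-nm}$, so the expected total mass of absent classes is at most $N/n$. A token of any other class is misclassified only if one of its comparisons has loss at least 1. By Markov's inequality, with probability $0.99$,

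$$\mu_{\mathbf s}(\hat R\ne R)=O(N^2\gamma).$$

*Step 4, transfer to other signals.* The last bound holds under $\mathcal N(s_i,I)$ for some $i$. For any $\|s\|\le\sigma$, the density of $\mathcal N(s,I)$ relative to $\mathcal N(s_i,I)$ has $L^2$ norm $e^{\|s-s_i\|^2/2}\le e^{2\sigma^2}$. By Cauchy–Schwarz, the error under $\mathcal N(s,I)$ is $O(N\sqrt\gamma)\le\varepsilon$. ∎

### B.4 Proof of Theorem B.3

Let $p_c$ and $m_c$ be the probability and centroid of route $c$. There are at most $1/\rho$ routes. As in Step 1 above, the average of $\sum_cu_cu_c^\top$ estimates

$$\Sigma'=\sum_cp_c^2m_cm_c^\top$$

with bias $O_a(1/n)$. Estimate it to operator norm $\tau=(\rho\Delta)^2/200$, with probability $0.99$. Let $\Pi$ project onto the eigenvectors of the estimate with eigenvalue above $\tau$. Its rank is at most $1/\rho$. Moreover $\rho^2\|(I-\Pi)m_c\|^2\le2\tau$, so the projected centroids are at least $0.8\Delta$ apart.

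Now take $D^a$ new sequences. For a unit vector $v$, the variables $\mathbf 1\{R(z)=c\}$ and $\mathbf 1\{R(z)=c\}\langle v,z\rangle$ are subgaussian. Apply Hoeffding's inequality in an orthonormal basis of the range of $\Pi$. For the stated $n$, with probability $0.99$, every route appears in every sequence, and every part has projected mean within $0.1\Delta$ of $\Pi m_c$.

Projected means of the same route are then within $0.2\Delta$, and those of different routes are at least $0.6\Delta$ apart. Name each part after the nearest part of the first sequence. ∎

### B.5 Proof of Proposition B.5

Fix $i<j$, and condition on the noise and on all tokens except $z_i$. For each active head, form

$$\sum_{i'\le j,\ i'\ne i}k_h(j,i',z_j,z_{i'})V_hz_{i'}.$$

These vectors span a subspace $W$ of dimension at most $\beta$, which does not depend on $z_i$. Whatever the normalizers are, $o_j-v_{ji}\in W$. Take a $(1/D)$-net of the ball of radius $2\beta\sqrt D$ in $W$. It has $\exp(O(\beta\log D))$ points.

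For any fixed vector $q$, we have $|\langle q,z_i\rangle|\le\beta\|q\|$ except with probability $2e^{-\beta^2/a}$. Apply this to the coordinate vectors, to all $V_h^\top\xi_j$, and to all $V_h^\top\Psi_e(z_j,w)$ with $w$ in the net. By a union bound, these inequalities hold for all pairs $i<j$, except with probability $e^{-\beta}$.

Now assume (i)–(iii). An expert with $\lambda_{je}\ne0$ has norm at most $3\beta^2\sqrt D$ on the ball. Passing to the nearest net point gives

$$|\langle\Psi_e(z_j,o_j-v_{ji}),V_hz_i\rangle|\le4\beta^4\sqrt D,\qquad|\langle\xi_j,V_hz_i\rangle|\le\beta^3\sqrt D.$$

Summing with the weights in (i),

$$\Big|\Big\langle\sum_e\lambda_{je}\Psi_e(z_j,o_j-v_{ji})+\xi_j,\ v_{ji}\Big\rangle\Big|\le5\beta^6\sqrt D\le\tfrac12D^{2/3}.$$

By (iii), $|\langle y_j,v_{ji}\rangle|\ge\frac12D^{2/3}$. Some head therefore satisfies $|\langle y_j,(V_h/\beta)z_i\rangle|\ge D^{2/3}/(2\beta^2)$. Since $\|y_j\|\le3\beta^3\sqrt D$, the normalized correlation is at least $D^{1/6}/(6\beta^5)\ge D^{1/10}\ge D^{1/a}$. ∎

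### B.6 Proof of Theorem 2

Take $n=\mathrm{poly}(C/\varepsilon)$ as in Theorem B.2, and choose $P$ so that $n\le\min(S,D^{1/10})$. The layer (1) has the form (2), with the residual map $\Psi_0(z,o)=z+o$ and the maps $\mathrm{MLP}_{c,e}(z+o)$.

By Gaussian concentration, except with probability $\exp(-D^{\Omega(1)})$, all $i\le n$ and all $c$ satisfy

$$\|z_i\|\le2\sqrt D,\qquad\|V_cz_i\|^2\ge D^{0.9}/4.$$

Conditions (i) and (ii) of Proposition B.5 follow. If $j$ has a mate, then some mate $i$ has $\alpha_{ji}\ge D^{-1/100}/n$, and so $\|v_{ji}\|^2\ge D^{0.68}/4$. The experts are $\frac12$-Lipschitz and their gates sum to 1. The quantity in (iii) is therefore at least $\frac12\|v_{ji}\|^2\ge D^{2/3}$.

The layer thus listens with failure $\exp(-D^{\Omega(1)})$. Apply Theorem B.1, and then apply Theorem B.2 to the decoded partitions of new examples. ∎

### B.7 Proof of Theorem 3

*Part (a).* Put $v=\sqrt d\langle u,x\rangle$. The router maximizes the affine scores $c(2v-\frac12)-c^2/2$. Every position with mates gives them attention at least $\frac12$. Theorem 2 therefore applies with $\sigma=0$ and $\varepsilon=0.01$, for suitable $D,S=\mathrm{poly}(d)$.

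The output $y_1=(2+(-1)^{R(z_1)})z_1$ reveals the sign of the first token. Using $O(C)$ new examples, assign to each label of $\hat R$ its majority sign. This minimizes the empirical error over at most $2^C$ assignments, one of which has error at most $0.01$. By Hoeffding's inequality, the result has error at most $0.1$ with probability $0.99$.

*Part (b).* Suppose that a polynomial-time learner succeeds and reads at most $d^{k_0}$ tokens. Take CLWE samples with $k=k_0+2$. Extend each $x$ to a token $z$ with independent Gaussian coordinates, and give it the sign $(-1)^{\lfloor2b\rfloor}$. Attention in the unmasked layer does not depend on $u$, so the tokens and signs determine all outputs.

Under the CLWE distribution, this sign differs from $(-1)^{R(z)}$ only if $|2v|\ge d$, or if the noise moves $2v$ across an integer. The first event has probability $e^{-\Omega(d)}$. The second has probability $O(d^{-k})$, since $v\bmod1$ has bounded density. With probability $1-o(1)$, all simulated examples are therefore exact.

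Run the learner and test its predictor on $d$ new samples. Accept if it matches at least three quarters of their signs. Under the CLWE distribution, we accept with probability at least $0.8-o(1)$. When $b$ is uniform, the test signs are independent fair coins, and we accept with probability $o(1)$. This contradicts the assumption. ∎
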